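# Learning what to recommend over combinatorial domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user ranks the outcomes of $n$ binary attributes according to an arbitrary completion of an unknown CP-net, and we observe her choices between uniformly random pairs. Polynomially many such examples cannot identify the tables, and a net that is consistent with all of them may have her worst outcome as its optimum. We prove that a good recommendation can be learnt nonetheless. For every given acyclic graph of bounded in-degree and every fixed $\varepsilon>0$, a polynomial-time algorithm uses $O(n^2\log n)$ examples and returns an outcome that is beaten, in expectation, by at most a fraction $\varepsilon$ of all outcomes. This is optimal up to logarithmic factors, and without a bound on the in-degree $\exp(\Omega(n^{1/3}))$ examples may be needed. For separable preferences we obtain the exact order: $\Theta(n^2/\log^4 n)$ examples for one user, and $\Theta(n^2)$ for a population of users who share only their CP-net.

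## 1 Introduction

A recommender system often has to work from a record of past choices, with no opportunity to question the user. Lang and Mengin [1] call this *passive learning*, and study it for alternatives described by many attributes. Their hypotheses are CP-nets [2], which give the preferred value of each attribute as a function of its parents in a graph. They stress that a CP-net is only a part of the user's preference relation. The user has a linear order that extends the net, and many of her choices are not implied by it. They therefore look for a net that is *strongly* consistent with the examples (one completion explains them all) or *weakly* consistent with them (each is explained by some completion, as when they come from different users).

This leaves open the question that motivates the model: do such examples tell us what to recommend? The following example shows the difficulty.

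*Example 1.* Suppose the user prefers $+1$ to $-1$ on each of $n$ attributes, all else being equal, and that we see $m\le 1.1^n$ comparisons between random outcomes. Two random outcomes are comparable in her net with probability at most $2(3/4)^n$. So, with probability tending to 1, no two of the $2m$ outcomes are comparable, either in her net or in the reverse net. Neither net then implies a single example, and both are strongly consistent with the sample. The optimum of the reverse net is her worst outcome.

Nor can a better learner always recover the net. If the user is lexicographic, her least important attribute decides a comparison with probability $2^{-n}$.

Some preferences will thus remain unknown. They matter little among *typical* outcomes, but an optimized outcome is far from typical, and the completion may make them decisive there. We show that this obstacle can be overcome for every acyclic graph of bounded in-degree, with about $n^2$ examples and no assumption on the completion.

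Earlier guarantees for CP-nets concern other tasks. The complexity of fitting a separable net is studied in [1,3]. Dimopoulos, Michael and Athienitou [4] give a PAC learner for examples that the net entails in a "transparent" way. The results of [5,6,7] on dimensions and queries also deal with the relation entailed by the net, mostly on outcomes that differ in one attribute. They give no guarantee on the data of Example 1. Other work on learning from comparisons assumes a structured utility function, for instance a submodular or linear one [8,9]. Our objective is an ordinal counterpart of optimization from samples [10].

Several of our techniques have precedents. Lee, Nadimpalli, Qiao and Rubinfeld [11] weakly learn the orientation of a unate distribution from its samples, in order to test it. Our separable learner does something similar, but needs a guarantee on the rank of the resulting point. Our lower bounds use random monotone formulas, as in [12,13]. Controlled random processes on the cube appear in [14], and repeatedly fixing influential variables is a standard regularity argument [15]. The main new ingredient is Proposition 3, which uses percolation on the graph to bound the harm done by missing preferences.

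Section 2 defines the problem and states the results. Section 3 treats separable preferences, and Section 4 treats a fixed acyclic structure. We conclude with the questions that remain.

## 2 The learning problem

### 2.1 Outcomes and CP-nets

The attributes are $V=\{1,\dots,n\}$, the outcomes are $D=\{-1,+1\}^n$, and $\mu$ is the uniform distribution on $D$. Expectations are uniform unless stated otherwise. A *subcube* fixes some attributes and leaves the others *live*.

Let $G$ be an acyclic graph on $V$, numbered so that parents precede their children. A *row* is a pair $(i,a)$, where $a$ is an assignment to the parents $\mathsf{Par}(i)$. A *CP-net* $\mathcal N$ over $G$ gives a preferred value $\mathrm{pref}(i,a)\in\{-1,+1\}$ for each row. As in [1], a table need not depend on all the parents. The net is *separable* if no table depends on any parent.

Let $x^i$ be $x$ with attribute $i$ reversed. The *swap* from $x$ to $x^i$ *uses* the row $(i,x_{\mathsf{Par}(i)})$, and is *improving* if it gives $i$ the preferred value of that row. A function is *$\mathcal N$-monotone* if no improving swap decreases it. An *upper set* is a set with an $\mathcal N$-monotone indicator. A *completion* of $\mathcal N$, or *user*, is a linear order $\succ$ on $D$ in which every improving swap leads upwards. Her *rank function* is
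$$r(x)=\mu\{y: x\succeq y\}.$$

### 2.2 Recommendation from examples

**Definition 1** *A* population *is a probability distribution on the completions of one CP-net. An* example *is obtained by drawing a user and two uniform outcomes, all independently, and recording which outcome wins. A learner receives $G$ and $m$ independent examples, and returns an outcome $z$. Its* loss *is $\mathbb E[1-r(z)]$, where $r$ is the rank function of a fresh user.*

*We write $m_{\rm pop}(G,\varepsilon)$ for the least $m$ with which some learner has loss at most $\varepsilon$ for all nets over $G$ and all populations. We write $m_{\rm one}(G,\varepsilon)$ when populations consist of a single user.*

The two cases produce, respectively, the weakly and the strongly consistent samples of [1]. For a single user, returning the winner of one example gives loss $1/3-o(1)$. The question is what it costs to do better.

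**Theorem 1** *Fix $k\ge 0$ and $0<\varepsilon<1/3$. There are constants $c,C>0$ such that the following hold for all large $n$ and all acyclic graphs $G$ on $n$ attributes with in-degree at most $k$.*

1. *$c\,n^2/\ln^4 n\le m_{\rm one}(G,\varepsilon)\le C\,n^2\ln n$.*
2. *If $G$ has no edges, then $m_{\rm one}(G,\varepsilon)=\Theta(n^2/\ln^4 n)$ and $m_{\rm pop}(G,\varepsilon)=\Theta(n^2)$.*
3. *If $k\le2$, then $c\,n^2\le m_{\rm pop}(G,\varepsilon)\le C\,n^2\ln n$. For $k=1$, the constant in this upper bound is polynomial in $1/\varepsilon$.*

*The upper bounds are achieved in time polynomial in $n$. In contrast, if one attribute has all the others as parents, then $m_{\rm one}(G,1/40)\ge\exp(\Omega(n^{1/3}))$.*

The upper bounds are Propositions 1, 4 and 5. The lower bounds are Propositions 2 and 6.

### 2.3 Influences

For $f:D\to[0,1]$, the *influence* of a row is
$$I_{i,a}(f)=\mathbb E\big[\,|f(x)-f(x^i)|\cdot\mathbf 1\{x_{\mathsf{Par}(i)}=a\}\big].$$
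We write $I_i(f)$ for the sum over the rows of attribute $i$, and $I_U(f)$ for the sum over a set $U$ of rows. Sets are identified with their indicators. The notation $I(f|Q)$ refers to the restriction of $f$ to a subcube $Q$.

The winner $W$ of an example has density $2\,\mathbb E_{\rm user}[r]-2^{-n}$ with respect to $\mu$. Hence, if a subcube $Q$ fixes $\mathsf{Par}(i)$ to $a$ and leaves $i$ live,
$$\mathbb E[W_i\mathbf 1_Q(W)]=\mathrm{pref}(i,a)\cdot\mathbb E_{\rm user}\,\mathbb E\big[\,|r(x)-r(x^i)|\,\mathbf 1_Q(x)\big].\tag{1}$$
For one user, the sets $A_t=\{x:r(x)\ge1-t\}$ are upper sets, and
$$\mu(A_t)\ge t,\qquad I_U(r)=\int_0^1I_U(A_t)\,dt.\tag{2}$$
The last identity also holds inside any subcube.

We use elementary Fourier analysis [16], including $\sum_{S\ni i}\hat f(S)^2\le I_i(f)$, and four published results. Below, $C_0$ is an absolute constant.

**(A) Hypercontractivity** [16]. Let $T_\rho$ multiply $\hat\varphi(S)$ by $\rho^{|S|}$, where $0\le\rho\le1$. Then $\|T_\rho\varphi\|_2\le\|\varphi\|_{1+\rho^2}$. By Hölder's inequality, $\|T_\rho\varphi\|_2\le p^{(1-\rho)/2}\|\varphi\|_2$ if the support of $\varphi$ has measure at most $p$.

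**(B) Talagrand's inequality** [17]. If $f:D\to[0,1]$, then $\mathrm{Var}f\le C_0\sum_i I_i(f)/\ln(e/I_i(f))$.

**(C) Friedgut's theorem** [18; 16, Chapter 10]. Let the coordinates of $x$ be independent with mean $s\in[0,1/2]$. Let $g$ be Boolean with $\sum_i\Pr[g(x)\ne g(x^i)]\le I$, where $I\ge1$, and let $0<\kappa<1/2$. Then $g$ differs with probability at most $\kappa$ from a Boolean function of at most $\exp(C_0I/\kappa)$ coordinates.

**(D) "It ain't over till it's over"** [19, Theorem 4.9]. For $b,\eta\in(0,1)$ there are $\alpha,\zeta\in(0,1)$ with the following property. Let $f:D\to[0,1]$ have mean at least $\eta/2$, and let $I_i(f)\le\alpha$ for all $i$. Leave each attribute live independently with probability $b$, and fix the others uniformly. Then the restricted function has mean at least $\zeta$ with probability at least $1-\eta$. (The theorem is stated for a given mean; scale $f$ down to mean $\eta/2$.)

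## 3 Recommending with separable preference relations

### 3.1 Computing a recommendation by majority

Let $m$ be odd, and let $z_i$ be the majority value of attribute $i$ among the $m$ winners.

**Proposition 1** *Let the net be separable, let $\varepsilon>0$ be fixed and let $n$ be large. Then $z$ has loss at most $\varepsilon$*

1. *for every population, if $m\ge Cn^2/\varepsilon^4$, where $C$ is an absolute constant;*
2. *for every single user, if $m\ge C_\varepsilon n^2/\ln^4n$.*

We assume without loss of generality that $+1$ is always preferred, and put $a_i=\mathbb E_{\rm user}I_i(r)=\mathbb E W_i$. The proof needs two lemmas. The first removes the dependence between the $n$ votes.

**Lemma 1.** *Let $m\ge n^{3/2}$. Put $\lambda_i=\sqrt m\,a_i/16$ if $a_i\ge n^{-5/4}$, and $\lambda_i=0$ otherwise. Independently for each $i$, let $z'_i$ be* forced *to $+1$ with probability $1-e^{-\lambda_i}$, and be uniform otherwise. Then $z$ and $z'$ can be coupled so that $z\ge z'$ coordinatewise with probability $1-o(1)$.*

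*Proof:* Suppose that $j$ of $m$ votes are forced to $+1$ and that the others are fair, with sum $S$. We claim that the majority is $-1$ with probability
$$q_j\le\tfrac12e^{-j/(4\sqrt m)}.$$
For $j\ge2\sqrt m$ this follows from Hoeffding's bound $q_j\le e^{-j^2/(2m)}$. For smaller $j$, note that $1-2q_j=\Pr[|S|<j]$ is the mass of the $j$ most likely values of $S$. The interval $[-2\sqrt m,2\sqrt m]$ has mass at least $3/4$ and contains at most $3\sqrt m$ values of the right parity. So $1-2q_j\ge j/(4\sqrt m)$, which proves the claim.

Now condition on all coordinates of the winners except the $i$-th. The winner's density is nondecreasing, so the votes on $i$ are independent with means $\beta_1,\dots,\beta_m\in[0,1]$. Regard vote $t$ as forced with probability $\beta_t$ and fair otherwise. By the claim, $z_i=-1$ has conditional probability at most $\frac12\exp(-\sum_t\beta_t/(8\sqrt m))$.

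The $\beta_t$ are themselves independent with mean $a_i$. If $a_i\ge n^{-5/4}$, the event $B_i=\{\sum_t\beta_t<ma_i/2\}$ has probability at most $\exp(-n^{1/4}/8)$. For the other $i$, let $B_i$ be empty. Then
$$\Pr[z_i=-1\mid z_{<i}]\le\tfrac12e^{-\lambda_i}+\Pr[B_i\mid z_{<i}].$$
Coupling the coordinates one after another fails with probability at most $\sum_i\Pr[B_i]=o(1)$. ■

The second lemma says that a few attributes of small influence reveal little about a function, even when they are selected by looking at other attributes of very small influence.

**Lemma 2.** *For every $\delta>0$ there is $\lambda>0$ such that the following holds for large $n$. Let $L,M\subseteq V$ be disjoint. Let $f:D\to[0,1]$ have influences at most $\lambda\ln n/n$ on $L$ and at most $n^{-1/2}$ on $M$. Let $\varphi:D\to[0,1]$ be such that, once $x_L=y$ is fixed, it depends only on a set $J_y\subseteq M$ of size at most $n^{1/8}$. Then $|\mathrm{Cov}(f,\varphi)|<\delta$.*

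*Proof:* Let $T$ be the operator $T_\rho$ acting on the coordinates in $L$ only, with $\rho=1-1/(\sqrt\lambda\ln n)$. Then
$$\|f-Tf\|_2^2\le(1-\rho)\sum_{i\in L}I_i(f)\le\sqrt\lambda.$$

Let $J^*=\{i:\Pr_y[i\in J_y]\ge n^{-1/4}\}$, so that $|J^*|\le n^{3/8}$. Expand $\varphi=\sum_{S\subseteq M}\varphi_S(x_L)\prod_{i\in S}x_i$, and let $\varphi^*$ be the part with $S\subseteq J^*$. Every other $\varphi_S$ has support of measure at most $n^{-1/4}$. By (A) and orthogonality,
$$\|T(\varphi-\varphi^*)\|_2\le e^{-1/(8\sqrt\lambda)}.$$

The function $T\varphi^*$ has norm at most 1 and depends only on $L\cup J^*$. Applying (B) to $\mathbb E[f|x_L]$ gives
$$\mathrm{Cov}(f,T\varphi^*)^2\le\mathrm{Var}\,\mathbb E[f|x_{L\cup J^*}]\le\mathrm{Var}\,\mathbb E[f|x_L]+\sum_{i\in J^*}I_i(f)\le O(\lambda)+n^{-1/8}.$$

Finally, $T$ is self-adjoint and preserves means, so
$$\mathrm{Cov}(f,\varphi)=\mathrm{Cov}(f-Tf,\varphi)+\mathrm{Cov}(f,T(\varphi-\varphi^*))+\mathrm{Cov}(f,T\varphi^*).$$
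All three terms are small when $\lambda$ is small and $n$ is large. ■

We can now prove Proposition 1.

*Proof:* By Lemma 1 it suffices to bound the loss of $z'$.

*Populations.* Let $x$ be uniform and independent of $z'$. Form $x'$ by copying into $x$ the unforced coordinates of $z'$. Then $z'\ge x'$. Changing these coordinates one at a time gives
$$\mathbb E(r(x)-r(z'))_+\le\mathbb E|r(x)-r(x')|\le\sum_ia_ie^{-\lambda_i}\le n^{-1/4}+16n/\sqrt m.$$
For fixed $r$ and $z'$ we have $\mathbb E_x(r(x)-r(z'))_+\ge(1-r(z'))^2/2$. The loss is therefore at most $(32n/\sqrt m)^{1/2}+o(1)$.

*One user.* Put $\eta=\varepsilon/4$, $\delta=\eta^4/8$, $\kappa=\delta^2$ and $\beta=16C_0/(\kappa\ln n)$. Take $\lambda$ from Lemma 2, and let
$$L=\{i:a_i<\lambda\ln n/n\},\qquad H=\{i:a_i\ge n^{-1/2}\},\qquad M=V\setminus(L\cup H).$$
If $C_\varepsilon$ is large enough, each attribute of $M$ is forced with probability at least $\beta$. All of $H$ is forced with probability $1-o(1)$. By monotonicity we may replace $z'$ by an outcome with independent coordinates that equal $+1$ on $H$, have mean $\beta$ on $M$, and are uniform on $L$.

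For an assignment $y$ to $L$, let $g_y(x_M)$ indicate whether the outcome $(y,x_M,+1_H)$ lies in $A_\eta$. Write $\mathbb E_s$ for expectation when the coordinates in $M$ have mean $s$. Call $y$ *bad* if $\mathbb E_\beta g_y\le1-\eta$. If less than a fraction $\eta$ of the $y$ are bad, the loss is at most $3\eta+o(1)$ and we are done. Suppose otherwise.

Fix a bad $y$. As $g_y$ is nondecreasing, the derivative of $\mathbb E_sg_y$ is half the total influence of $g_y$ at mean $s$. This total influence is thus at most $2/\beta$ for some $s\in[0,\beta]$. By (C), there is a set $J_y\subseteq M$ of size at most $n^{1/8}$ such that $\bar g=\mathbb E_s[g_y|x_{J_y}]$ satisfies $\mathbb E_s\min(\bar g,1-\bar g)\le\kappa$. Let $\varphi_y=\mathbf 1\{\bar g\le\delta\}$. Then
$$\eta\le\mathbb E_s(1-\bar g)\le\mathbb E_s\varphi_y+\kappa/\delta,$$
so $\mathbb E_s\varphi_y\ge\eta/2$. Since $\varphi_y$ is nonincreasing, $\mathbb E_0\varphi_y\ge\eta/2$. Since $\mathbb E_0[g_y|x_{J_y}]\le\bar g$, we also have $\mathbb E_0[g_y\varphi_y]\le\delta$.

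Define $\varphi(x)=\varphi_{x_L}(x_M)$ if $x_L$ is bad, and $\varphi(x)=0$ otherwise. Let $f=(r-1+\eta)_+$. Then $I_i(f)\le a_i$ and $f(x)\le g_{x_L}(x_M)$, and both $f$ and $\varphi$ have mean at least $\eta^2/2$. Hence $\mathrm{Cov}(f,\varphi)\le\delta-\eta^4/4=-\delta$, which contradicts Lemma 2. ■

### 3.2 Matching lower bounds

**Proposition 2** *Consider any learner.*

1. *If $m=o(n^2)$, its loss is at least $1/2-o(1)$ for some population with a separable net.*
2. *If $m=o(n^2/\ln^4n)$, its loss is at least $1/3-o(1)$ for some single user with a separable net.*

A separable net is a net over every graph, so these bounds hold for all $G$. In both cases we draw the vector $s\in D$ of preferred values uniformly, and use the following lemma.

**Lemma 3.** *Suppose that, given $s$ and all $m$ pairs, the results of the comparisons are independent, and that the first outcome of pair $j$ wins with probability $(1+\delta_j)/2$. If $\mathbb E\delta_j^2\le\delta^2$ for all $j$, then every learner satisfies $\mathbb E\langle s,z\rangle^2\le4n(m\delta^2+1)$.*

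*Proof:* The relative entropy of result $j$ with respect to a fair bit is at most $\delta_j^2$. So the mutual information between $s$ and $z$ is at most $m\delta^2$. If $s$ and $z$ were independent, we would have $\mathbb E\exp(\langle s,z\rangle^2/(4n))\le\sqrt2$. The variational formula for relative entropy gives $\mathbb E\langle s,z\rangle^2/(4n)\le m\delta^2+\ln\sqrt2$. ■

For single users we need a random order. Given $s$ and an integer $w$, call the elements of $V^w$ *terms*. An outcome *satisfies* a term if it agrees with $s$ on all attributes of the term. Give each term an independent exponential clock of rate $(2/n)^w$, and let $t(x)$ be the first time at which a term satisfied by $x$ rings. Then $t(x)$ has rate $(1+\langle s,x\rangle/n)^w$, and the terms satisfied by both $x$ and $x'$ have total rate
$$\Big(\frac12+\frac{\langle s,x\rangle+\langle s,x'\rangle+\langle x,x'\rangle}{2n}\Big)^w.\tag{3}$$
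Moving a coordinate of $x$ to its value in $s$ cannot increase $t(x)$.

We now prove Proposition 2.

*Proof:* *Populations.* Let the users be lexicographic, with a uniformly random order of importance. If $x$ and $y$ differ in $d\ge1$ attributes, then $x$ wins with probability $(1+\delta)/2$, where $\delta=\langle s,x-y\rangle/(2d)$. Thus $\mathbb E\delta^2=O(1/n)$, and Lemma 3 gives $\langle s,z\rangle=o(n)$ in probability. By the same formula, $z$ beats a uniform outcome with probability $1/2+o(1)$.

*One user.* Take $w=\lceil60\ln n\rceil$. The user prefers smaller $t(x)$, and breaks ties by a fixed completion of the net. Let $y$ be an additional uniform outcome. We show that $\Pr[z\succeq y]\le2/3+o(1)$.

Except with probability $\exp(-\Omega(n^{1/3}))$, all inner products between $s$, $y$ and the $2m$ sample outcomes are at most $n^{2/3}$ in absolute value. Then $y$ and the sample outcomes have rates $1+o(1)$, and by (3) any two of them share a rate of at most $0.6^w\le n^{-30}$.

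Call a term *private* if exactly one sample outcome satisfies it. Deciding the comparisons by private terms only changes the sample with probability $o(1)$, so we give the learner this modified sample. Its results are conditionally independent. If a pair $(x,x')$ has private rates $R$ and $R'$, then on the event above
$$|\delta_j|=\frac{|R-R'|}{R+R'}=O\Big(\frac wn\big(|\langle s,x\rangle|+|\langle s,x'\rangle|\big)+n^{-20}\Big).$$
So $\mathbb E\delta_j^2=O(w^2/n)$, and Lemma 3 gives $\langle s,z\rangle=o(n/w)$ in probability. With probability $1-o(1)$, the terms of $z$ therefore have total rate $1+o(1)$, and $|\langle y,z\rangle|\le n^{2/3}$.

Condition on values of $s$, $y$, the modified sample and $z$ that satisfy all these estimates. Each clock is affected by the result of at most one comparison, and that result has probability $1/2+o(1)$. By near-orthogonality, at most one sample outcome has inner product above $3n/4$ with $z$. Call it $x^*$, choosing $x^*$ arbitrarily if there is none. By (3), $z$ shares a rate of at most $0.9^w\le n^{-6}$ with each other sample outcome. The probability that one of these shared terms rings before time $n$ is $o(1)$, while $t(y)<n$ with probability $1-o(1)$. We may thus ignore them in evaluating $z$.

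Consider five disjoint families of terms:

1. the private terms of $x^*$ that $z$ satisfies, of total rate $a\le1+o(1)$;
2. the other private terms of $x^*$, of rate $1-a+o(1)$;
3. the terms satisfied by $z$ and by no sample outcome, of rate $1-a+o(1)$;
4. the private terms of the opponent of $x^*$, of rate $1+o(1)$;
5. the terms satisfied by $y$, but neither by $z$ nor by a sample outcome, of rate $1+o(1)$.

For $z\succeq y$ we need the event $E$ that family 1 or 3 rings before family 5. For unconditioned clocks, $\Pr[E]=1/2+o(1)$. Considering which family rings first gives
$$\Pr[E\text{ and }x^*\text{ wins}]=\frac a{4-a}+\frac{2(1-a)}{4-a}\cdot\frac12+o(1)=\frac1{4-a}+o(1).$$
So $E$ has probability at most $2/3+o(1)$ given that $x^*$ won, and at most $1/2+o(1)$ given that it lost. The loss averaged over our random user is at least $1/3-o(1)$, and some user attains this average. ■

## 4 Recommending over a fixed acyclic structure

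### 4.1 Optimizing a CP-net with missing rows

By (1), the examples reveal every row whose influence is not too small. Let $U$ be the set of the remaining rows. We adapt the forward sweep of [2] by guessing whenever such a row is met.

**Definition 2** *The* sweep *of $u\in D$ is the outcome $z$ defined as follows, for $i=1,\dots,n$. If $(i,z_{\mathsf{Par}(i)})\in U$, then $i$ is called* open *and $z_i=u_i$. Otherwise $z_i=\mathrm{pref}(i,z_{\mathsf{Par}(i)})$.*

Its quality depends on the following property of the graph.

**Definition 3** *Colour each attribute red independently with probability $1/2$. The* cluster *of $F\subseteq V$ is the smallest set that contains $F$ and the parents of each of its own red members.*

**Proposition 3** *For each $k\ge1$ there is $c_k$ with the following property. Let $G$ have in-degree at most $k$, and let $0<\eta\le1/2$. Suppose that for every $F$ of size at most $c_k\ln(1/\eta)$, the cluster of $F$ has more than $T$ members with probability at most $\eta^{c_k}$. Let $A$ be an upper set of a net over $G$, with*
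$$\mu(A)\ge\eta\qquad\text{and}\qquad I_U(A)<2^{-T}\eta^{c_k}.$$
*Then the sweep of a uniform outcome lies in $A$ with probability greater than $1-\eta$.*

The bound does not involve $n$. To prove it, we suppose that the sweep often misses $A$, and build a random sequence of swaps from a uniform outcome to a sweep outside $A$. Each swap is improving or uses a row of $U$, and only the latter kind can leave $A$. We arrange for these swaps to occur at outcomes that are not too atypical, so that they show up in $I_U(A)$.

*Proof:* Suppose that the sweep misses $A$ with probability at least $\eta$. Put
$$K=3\cdot2^{k+2},\qquad L=4k4^k(K^2+1),\qquad c_k=4kL,\qquad t=\ln(4/\eta^2).$$
Note that $1\le t\le4\ln(1/\eta)$.

*Step 1: two random processes.* For the sweep $z$ of a uniform $u$, let $h_i=\Pr[z\notin A\mid z_{\le i}]$. Thus $h_0\ge\eta$. Write $h_i=h_{i-1}(1+d_iz_i)$, where $d_i\in[-1,1]$ is a function of $z_{<i}$. We take $d_i=0$ if $i$ is not open or $h_{i-1}=0$. Define
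$$v_i=\min(d_i^2,K^{-2}),\qquad\tau_i=\sum_{j\le i}v_j,\qquad F_i=\Big\{p:\sum_{j\le i,\ p\in\mathsf{Par}(j)}v_j>\frac1L\Big\}.$$
These are functions of $z_{<i}$. Also $F_i\subseteq\{1,\dots,i-1\}$ and $|F_i|\le kL\tau_i$.

Call $p$ *wrong* if $u_p\ne z_p$. Call $i$ *free* if it is open and all its wrong parents lie in $F_i$. This is determined by $u_{<i}$. Let $\sigma_i$ be the sum of $v_j$ over the free $j\le i$.

We generate a pair $(x,u)$ one coordinate at a time, under two laws $P_0$ and $P_1$, and let $z$ be the sweep of $u$. Under both laws, $x_i$ is a fresh uniform bit, and $u_i=x_i$ unless $i$ is free. If $i$ is free, $u_i$ is drawn independently of $x_i$. It has mean $0$ under $P_0$, and mean $b_i=K\,\mathrm{sign}(d_i)\sqrt{v_i}$ under $P_1$.

Thus $x$ is uniform under both laws, and $u$ is uniform under $P_0$. Under $P_0$ and given $z$, the attributes that are not open are wrong independently with probability $1/2$. Open attributes are never wrong.

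Let $\iota$ be the first $i$ with $\tau_i\ge t$, or $n$ if there is none. Then $\tau_\iota\le2t$. The likelihood ratio of $P_1$ to $P_0$ after $i$ steps is $\Lambda_i=\prod_{j\le i,\ j\text{ free}}(1+b_ju_j)$. Since $b_j^2=K^2v_j$, the process $\Lambda_i^2e^{-K^2\tau_i}$ is a $P_0$-supermartingale. By the Cauchy–Schwarz inequality, every event $E$ determined by the first $\iota$ steps satisfies
$$P_1(E)\le e^{K^2t}\sqrt{P_0(E)}.\tag{4}$$

*Step 2: under $P_1$ the sweep misses $A$, and usually $\tau_n<t$.* There are three cases for an open attribute $i$.

- If $i$ is not free, it has a parent outside $F_i$. Then $d_i^2=v_i\le1/L$, and the conditional mean of $1/(1+d_iz_i)$ is $1/(1-v_i)\le e^{2v_i}$.
- If $i$ is free and $|d_i|\le1/K$, this mean is $(1-Kv_i)/(1-v_i)\le e^{-Kv_i/2}$.
- If $i$ is free and $|d_i|>1/K$, then $z_i=\mathrm{sign}(d_i)$, and the mean is at most $1/(1+1/K)\le e^{-Kv_i/2}$.

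In all cases $h_i$ stays positive, so $z\notin A$ almost surely under $P_1$. Moreover, $h_i^{-1}\exp(K\sigma_i/2-2\tau_i)$ is a $P_1$-supermartingale. If $\sigma_\iota>2^{-k-1}\tau_\iota$, the exponent at time $\iota$ is at least $\tau_\iota$. As $h_\iota\le1$, Markov's inequality gives
$$P_1[\tau_\iota\ge t,\ \sigma_\iota>2^{-k-1}\tau_\iota]\le e^{-t}/\eta.\tag{5}$$

For the other case, work under $P_0$ and condition on $z$. This fixes $\iota$ and all the $v_j$ and $F_j$. Each open attribute is free with probability at least $2^{-k}$, so $\sigma_\iota$ has mean at least $2^{-k}\tau_\iota$. Changing whether $p$ is wrong changes $\sigma_\iota$ by at most
$$\ell_p=\sum_{j\le\iota,\ p\in\mathsf{Par}(j)\setminus F_j}v_j.$$
We have $\ell_p\le1/L$ and $\sum_p\ell_p\le k\tau_\iota$, so $\sum_p\ell_p^2\le k\tau_\iota/L$. McDiarmid's inequality yields
$$P_0[\tau_\iota\ge t,\ \sigma_\iota\le2^{-k-1}\tau_\iota]\le\exp\Big(-\frac{Lt}{2k4^k}\Big)=e^{-2(K^2+1)t}.$$
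By (4), this event has $P_1$-probability at most $e^{-t}$. Together with (5), this gives $P_1[\tau_n\ge t]\le2e^{-t}/\eta=\eta/2$.

The event $E^*=\{x\in A,\ z\notin A,\ \tau_n<t\}$ therefore has $P_1(E^*)\ge\eta/2=e^{-t/2}$. On this event $\iota=n$, so (4) applies and gives
$$P_0(E^*)\ge e^{-(2K^2+1)t}\ge2\eta^{c_k}.\tag{6}$$

*Step 3: a sequence of swaps from $x$ to $z$.* From now on we work under $P_0$. For $i\le n$, let $C_i$ be the smallest set that contains $F_i$ and the parents of each of its own wrong members. These sets increase with $i$, and $C_i\subseteq\{1,\dots,i-1\}$. Given $z$, the set $C_n$ is stochastically contained in the cluster of $F_n$. If $\tau_n<t$, then $|F_n|\le c_k\ln(1/\eta)$. The hypothesis and (6) give
$$P_0[E^*,\ |C_n|\le T]\ge\eta^{c_k}.\tag{7}$$

Put $C_{n+1}=V$. For $1\le i\le n+1$, let the outcome $y^{(i)}$ agree with $z$ on $C_i$, with $u$ on the other attributes below $i$, and with $x$ from $i$ onwards. Then $y^{(1)}=x$ and $y^{(n+1)}=z$. We pass from $y^{(i)}$ to $y^{(i+1)}$ in two moves.

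First, change attribute $i$ from $x_i$ to $u_i$. If these differ, $i$ is free, so all its parents already have their values in $z$. Since $i$ is open, the swap uses a row of $U$.

Second, give the wrong members of $C_{i+1}\setminus C_i$ their values in $z$, in increasing order. Such an attribute is not open. Its parents lie in $C_{i+1}$, so they have their values in $z$ when its turn comes. These swaps are therefore improving.

Let $\partial_i$ be the set of outcomes in $A$ from which swapping $i$ uses a row of $U$ and leaves $A$. Improving swaps cannot leave $A$. So, on $E^*$, we have $y^{(i)}\in\partial_i$ for some $i\le n$.

*Step 4: the density of $y^{(i)}$.* The vector $(u_{<i},x_{\ge i})$ is uniform and determines $y^{(i)}$. We claim that each value of $y^{(i)}$ has at most $2^T$ preimages with $|C_i|\le T$.

Indeed, $y^{(i)}$ agrees with $z$ on the open attributes below $i$. Sweeping it recovers $z_{<i}$, and hence $F_i$. Now scan $j=i-1,\dots,1$. Whether $j\in C_i$ is determined by $F_i$ and the coordinates of $u$ already recovered. If $j\notin C_i$, then $u_j=y^{(i)}_j$. Otherwise one more bit specifies $u_j$. At most $T$ bits are read, which proves the claim.

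It follows from (7) that
$$\eta^{c_k}\le\sum_iP_0[y^{(i)}\in\partial_i,\ |C_i|\le T]\le2^T\sum_i\mu(\partial_i)\le2^TI_U(A),$$
contrary to the hypothesis. ■

### 4.2 Populations, with at most two parents

Given a threshold $\theta$, we *learn the tables* as follows. For each row $(i,a)$, average $W_i\mathbf 1\{W_{\mathsf{Par}(i)}=a\}$ over the winners. If the average exceeds $\theta$ in absolute value, take its sign as the preferred value. Otherwise put the row in $U$. When all averages are within $\theta$ of their expectations, (1) shows that all learnt rows are correct, and that
$$\mathbb E_{\rm user}I_U(r)\le2^{k+1}n\theta.\tag{8}$$

**Proposition 4** *Let $G$ have in-degree at most $k\in\{1,2\}$. For a suitable $\theta$, learning the tables and sweeping a uniform outcome has loss at most $\varepsilon$ for every population. It uses $\varepsilon^{-O(1)}n^2\ln n$ examples if $k=1$, and $\exp(\varepsilon^{-O(1)})\,n^2\ln n$ examples if $k=2$.*

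*Proof:* Put $\eta=\varepsilon/5$. Explore the cluster of $F$ one attribute at a time. The number of attributes awaiting exploration starts at $|F|$. It grows by at most $k-1$ at a red attribute, and drops by 1 otherwise.

For $k=1$, surviving $T$ steps requires fewer than $|F|$ non-red colours among $T$ fair draws. So Proposition 3 applies with $T=O(\ln(1/\eta))$. For $k=2$, the count is dominated by a simple random walk, which stays positive for $T$ steps with probability $O(|F|/\sqrt T)$. So it applies with $T=\eta^{-O(1)}$.

Take $\theta=2^{-T}\eta^{c_k+2}/(9n)$. By Hoeffding's inequality, $O(\theta^{-2}\ln(n/\eta))$ examples make all averages accurate with probability at least $1-\eta$. By (8), all but a fraction $\eta$ of the users then have $I_U(r)\le8n\theta/\eta$. For such a user, (2) gives $t\in[\eta,2\eta]$ with
$$I_U(A_t)\le8n\theta/\eta^2<2^{-T}\eta^{c_k}.$$
By Proposition 3, the sweep lies in $A_t$ with probability at least $1-\eta$. The loss is at most $3\eta+2\eta=\varepsilon$. ■

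### 4.3 One user, with any bounded number of parents

With three parents the exploration can be supercritical, and clusters need not be bounded. We therefore first fix attributes until only small clusters remain. The difficulty is to do so without losing the user's best outcomes.

**Proposition 5** *For all $k\ge1$ and $\varepsilon\in(0,1)$, there is a polynomial-time learner that uses $O_{k,\varepsilon}(n^2\ln n)$ examples and has loss at most $\varepsilon$ for every single user, over every acyclic graph of in-degree at most $k$.*

*Proof:* *Constants.* Put $\eta=\varepsilon/10$ and $b=1/(2k)$, and take $\alpha,\zeta$ from (D). Choose an integer $R$ with $32/(\zeta^2\sqrt R)\le\eta$. Set
$$\eta'=\min(\eta,\zeta/2),\qquad T=\lceil Rc_k\ln(1/\eta')\rceil,\qquad\gamma=2^{-T}(\eta')^{c_k},$$
$$\tau=\eta\alpha,\qquad N=\lceil16/(\tau\eta)\rceil,\qquad\Delta=\lceil(4N/\eta^2)^2\rceil,\qquad q=N(1+k+\dots+k^\Delta).$$
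Finally, take a positive $\delta<\min(\tau/16,\ \eta^2/(4N),\ \gamma\eta^2)$. None of these constants depends on $n$. Let $\theta=\delta/(2^{q+k+1}n)$.

*Estimates.* Consider the left side of (1) for all subcubes with at most $q+k$ fixed attributes. There are polynomially many of these quantities. So $O(n^2\ln n)$ examples estimate them all within $\theta$, with probability at least $1-\eta$. We condition on such a sample and learn the tables.

For every subcube $Q$ with at most $q$ fixed attributes, (8) gives
$$I_U(r|Q)\le2^qI_U(r)\le\delta.\tag{9}$$
By summing (1) in absolute value over the assignments to the live parents, the learner also knows each $I_i(r|Q)$ within $2^{q+k}\theta\le\tau/4$.

For the analysis, let $f$ be $0$ where $r\le1-2\eta$, be $1$ where $r\ge1-\eta$, and be affine in $r$ in between. Then $f$ is $\mathcal N$-monotone and $\mathbb Ef\ge\eta$. Its influences are at most $1/\eta$ times those of $r$.

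*Stage 1: removing influential attributes.* Start with $Q=D$. While some live attribute $i$ has estimated influence above $\tau/2$ on $r|Q$, and for at most $N$ rounds, do the following.

- Draw $d$ uniformly from $\{1,\dots,\Delta\}$.
- Measure distances to $i$ along directed paths of live attributes. Let $J$ be the set of live attributes at distance less than $d$, including $i$. Let $Y$ be the set of those at distance exactly $d$.
- Fix $Y$ uniformly at random, and then fix $J$ by a sweep. Replace $Q$ by the resulting subcube $Q'$.

At most $q$ attributes are fixed in total.

Every parent of a member of $J$ is in $J\cup Y$ or was fixed earlier. So, once $Y$ is fixed, any assignment to $J$ can be turned into the chosen one by changing its attributes in increasing order. Each of these swaps is improving or uses a row of $U$. Along this sequence, an $\mathcal N$-monotone function $g$ loses at most the sum of its variations over all $U$-swaps between outcomes with the given values outside $J$. Averaging over the at least $2^{n-q}$ assignments to the remaining live attributes gives
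$$\mathbb E[g|Q']\ge\mathbb E\big[\max_{x_J}g\ \big|\ Q,x_Y\big]-2^qI_U(g).\tag{10}$$

First apply (10) to $r$. Since $i\in J$, a round increases $\mathbb E[r|Q]$ in expectation by at least
$$I_i(r|Q)/2-\delta\ge\tau/8-\delta\ge\tau/16.$$
The expected number of rounds is thus at most $16/\tau$, and all $N$ rounds are used with probability at most $\eta$. If the stage stops earlier, every live attribute has $I_i(r|Q)\le\tau$, and hence $I_i(f|Q)\le\alpha$.

Next apply (10) to $f$. A round decreases $\mathbb E[f|Q]$ by at most $|\xi|+\delta/\eta$, where $\xi=\mathbb E[f|Q,x_Y]-\mathbb E[f|Q]$. The $\Delta$ possible sets $Y$ are disjoint. By Parseval's identity, the variances of the corresponding conditional expectations sum to at most 1. So $\mathbb E\xi^2\le1/\Delta$. The sum of $|\xi|$ over all rounds has expectation at most $N/\sqrt\Delta\le\eta^2/4$, and exceeds $\eta/4$ with probability at most $\eta$. Also $N\delta/\eta\le\eta/4$.

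Except with probability $2\eta$, Stage 1 therefore ends with
$$\mathbb E[f|Q]\ge\eta/2\qquad\text{and}\qquad I_i(f|Q)\le\alpha\ \text{ for all live }i.\tag{11}$$

*Stage 2: making the clusters small.* Put each live attribute in a set $S^+$ independently with probability $b$. For $i\in S^+$, count the attributes, including $i$, that have a directed path to $i$ inside $S^+$. Let $S$ consist of the $i\in S^+$ whose count is at most $R$. Fix all live attributes outside $S$ uniformly, and call the resulting subcube $Q^*$.

Given $i\in S^+$, its expected count is at most $\sum_{j\ge0}(kb)^j=2$. So $\Pr[i\in S^+\setminus S]\le2b/R$. We claim that every set $X$ of attributes live in $Q$ satisfies
$$\Pr[X\cap S^+\ne\emptyset,\ X\cap S=\emptyset]\le8/\sqrt R.\tag{12}$$
Let $\lambda=b|X|$ and $Z=|X\cap(S^+\setminus S)|$, so that $\mathbb EZ\le2\lambda/R$. If $\lambda\le\sqrt R$, use $\Pr[Z\ge1]\le2/\sqrt R$. Otherwise, the event requires $|X\cap S^+|<\lambda/2$ or $Z\ge\lambda/2$. By the inequalities of Chebyshev and Markov, these have probabilities at most $4/\lambda$ and $4/R$. This proves (12).

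Let $f_S$ and $f_{S^+}$ be the functions obtained by averaging $f|Q$ over the attributes in $S$ and in $S^+$, respectively. By Parseval's identity and (12),
$$\mathbb E(f_S-f_{S^+})^2\le8/\sqrt R.$$
So they differ by more than $\zeta/2$ with probability at most $\eta$. By (11) and (D), $f_{S^+}\ge\zeta$ with probability at least $1-\eta$. Furthermore, $\mathbb EI_U(r|Q^*)\le\delta$ by (9). Except with probability $3\eta$, we thus have
$$\mathbb E[f|Q^*]\ge\zeta/2\qquad\text{and}\qquad I_U(r|Q^*)\le\delta/\eta.\tag{13}$$

*Stage 3: sweeping.* The learner sweeps a uniform outcome of $Q^*$ in the net restricted to $Q^*$, and returns the result.

By (2) and (13), some $t\in[2\eta,3\eta]$ has $I_U(A_t|Q^*)\le\delta/\eta^2<\gamma$. Since $f\le\mathbf 1_{A_t}$, the upper set $A_t\cap Q^*$ has density at least $\eta'$ in $Q^*$. In the restricted graph, the cluster of any set $F$ has at most $R|F|$ members. Proposition 3, with parameter $\eta'$, shows that the output lies in $A_t$ with probability at least $1-\eta$.

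The failure probabilities of the estimates and of the three stages add up to at most $7\eta$. When nothing fails, the output has rank at least $1-3\eta$. The loss is at most $10\eta=\varepsilon$. ■

### 4.4 An unbounded number of parents

**Proposition 6** *Suppose that attribute $n$ has all other attributes as parents. There is $c>0$ such that every learner with $m\le\exp(cn^{1/3})$ examples has loss at least $1/32-o(1)$ for some single user.*

*Proof:* Use the clocks of Section 3.2 on the first $n-1$ attributes, with $s=(+1,\dots,+1)$ and $w=\lceil n^{1/3}\rceil$. If $p(x)$ is the proportion of $+1$ among these attributes, then $t(x)$ has rate $(2p(x))^w$.

On the window $|p-1/2|\le1/(10w)$, let $q(p)=\frac14+\frac{5w}4(p-\frac12)$, which lies in $[\frac18,\frac38]$. Define
$$F_1=\tfrac12+q,\qquad F_2=2q,\qquad F_3=q,\qquad\theta_j(p)=\frac{-\ln(1-F_j(p))}{(2p)^w}.$$
Since $-(1-F)\ln(1-F)\le1/e$, the logarithmic derivative of $\theta_j$ is at least $5ew/4-w/p>0$. Extend each $\theta_j$ by its endpoint values outside the window.

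The *level* $\ell(x)$ is the number of $j$ with $t(x)\le\theta_j(p(x))$. It is nondecreasing in the first $n-1$ attributes and does not depend on $x_n$. Inside the window, levels 3 and 2 each have probability $q$, and levels 1 and 0 each have probability $1/2-q$.

Draw a uniform sign $\sigma$. The user prefers higher levels. Within a level, she prefers outcomes with $x_n=\sigma(-1)^{\ell(x)}$. She breaks the remaining ties lexicographically, preferring $+1$. This order is a completion of a net over $G$.

Consider the $2m$ sample outcomes and one further uniform outcome $y$. If $c$ is small, then with probability $1-o(1)$ they all lie in the window, and by (3) any two share a rate of at most $0.6^w$. Their own rates are at least $4/5$. Replace each shared clock by independent copies, one for each outcome that uses it. This changes some level with probability $O(m^20.6^w)=o(1)$. We may therefore treat the levels of these outcomes as independent.

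The sign $\sigma$ affects a comparison only if the two levels are equal. Given that they are equal, their parity is uniform. So the sample is independent of $\sigma$, and $z_n=\sigma$ with probability $1/2$. Given this event, $y$ has level 3 and $y_n=-\sigma$ with probability at least $1/16$. In that case $y\succ z$. ■

## 5 Conclusion

When a CP-net is only a part of the user's preferences, polynomially many random comparisons need not identify it, and consistency with them does not ensure a good optimum. They still determine a good recommendation. For every graph of bounded in-degree the cost is $n^2$ examples, up to logarithmic factors. In the separable case the majority of the winners is optimal up to a constant factor, and passing from one user to a population costs a factor of order $\log^4n$.

Our results assume binary attributes, uniform examples and, as in [1], a given graph. They leave a polylogarithmic gap for graphs with edges, and the constant in Proposition 5 grows very quickly with $k$ and $1/\varepsilon$. We do not know whether that proposition extends to populations when $k\ge3$. The case of an unknown graph is also open. There, two candidate parents may agree on almost all outcomes where their child matters and yet disagree at the recommended outcome, so the missing information no longer consists of whole rows.
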